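# The critical significance level for learning stochastic regular grammars by state merging

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm `rlips` of Carrasco and Oncina compares the nodes of a prefix tree with a test whose significance level $\alpha_n$ depends on the sample size $n$. For $\alpha_n=n^{-c}$, it is known to identify the target when $c>2$. We ask what it learns at larger levels. We show that every language has an explicit critical exponent for identification, and we characterize the sequences $\alpha_n$ that identify all languages. Among powers, these are exactly those with $c\ge1$. There is also a second threshold. For generic strongly connected targets, the hypothesis has $n^{\max(0,\,s-c\bar\kappa)+o(1)}$ states, where $n^{s+o(1)}$ is the size of the prefix tree and $\bar\kappa\ge2$ is an explicit constant. With any constant level, the number of states for these targets grows as a power of $n$.

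## 1 Introduction

State merging is a standard way of inferring a stochastic automaton from positive examples. Both ALERGIA (Carrasco & Oncina 1994) and its successor `rlips` (Carrasco & Oncina 1999) merge two nodes of the prefix tree unless a test of level $\alpha$, based on the bound of Hoeffding (1963), finds a difference somewhere below them.

Carrasco and Oncina (1999) let the level decrease polynomially. They proved that `rlips` finds the structure of the minimal generator with probability one if $\sum_n n\alpha_n<\infty$. The later convergence proofs of Mao et al. (2016) and Tappler et al. (2019), for related models, take $\alpha_n=n^{-c}$ with $c>2$. In practice, $\alpha$ is a constant set by the user (Verwer & Hammerschmidt 2025) or is tuned with a model selection score (Mao et al. 2012). To our knowledge, neither the weakest sufficient condition nor the behaviour of the algorithm without it has been determined.

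The closest results concern the order of a Markov chain. There, a penalty proportional to $\log n$ is sufficient with any positive constant (Csiszár 2002), and one proportional to $\log\log n$ is sufficient if the orders searched are logarithmically bounded (van Handel 2011). We will see that state merging behaves differently: $\log(1/\alpha_n)$ must exceed a definite multiple of $\log n$.

Section 2 explains the mechanism, and Sections 3 and 4 provide the definitions and basic estimates. The critical exponent (Theorem 5) and the characterization of the valid sequences (Theorem 6) are proved in Section 5. The size of the hypothesis (Theorems 7–9) is obtained in Section 6, and the results are discussed in Section 7.

## 2 False alarms in the prefix tree

We start with an informal account. Comparing two frequent prefixes that lead to the same state involves about $n^s$ tests, for some $s<1$. At the most sensitive depth, each test gives a false alarm with probability about $\alpha^\kappa$. The exponent $\kappa$ depends on the relative frequency of the two prefixes, and it is largest when they are equally frequent.

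For identification, a fixed finite list of comparisons must succeed, and the worst one decides. To keep the hypothesis small, it is enough that each prefix finds some partner, and the best comparison decides. This is why there are two thresholds.

The second threshold is harder to establish because the states are selected by the data. A rare prefix carries little evidence, so once accepted as a state it might absorb frequent ones. In the other direction, prefixes with atypical subtrees might form a large set of mutually incompatible states. Section 6 excludes both possibilities.

## 3 Definitions

Let $L$ be a stochastic deterministic regular language (SDRL) over a finite alphabet $\mathcal A$. Let $M$ be its *canonical generator*, the minimal deterministic stochastic automaton that generates it. We end every string with a marker $\#$ and write $\bar{\mathcal A}=\mathcal A\cup\{\#\}$. State $q$ emits $a\in\bar{\mathcal A}$ with probability $p(q,a)$. The language is fixed throughout, constants may depend on it, and logarithms are natural.

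The product of the probabilities along $z$ from $q$ is $\pi_q(z)$, written $\pi(z)$ for the initial state. Paths and loops are always understood to have positive probability. Since generation stops with probability one, there is $D\ge1$ such that

$$\pi_q(z)\ge e^{-D|z|}\ \text{ if }\pi_q(z)>0,\qquad \sum_{|z|=k}\pi_q(z)\le De^{-k/D}.\tag{1}$$

A *prefix* is a string $x\in\mathcal A^*$ with $\pi(x)>0$, and $q_x$ is the state it reaches. Two prefixes are *equivalent* if they reach the same state. Two strings are *comparable* if one extends the other. We put

$$\rho(x,y)=\frac{\min(\pi(x),\pi(y))}{\pi(x)+\pi(y)}.$$

Strings are ordered by length and then alphabetically. The first prefix equivalent to $x$ is $\bar x$, and $x$ is *short* if $x=\bar x$. The *frontier* $F(L)$ consists of the prefixes that are not short but extend a short prefix by one letter.

**The algorithm.** In a sample of $n$ independent strings, let $N(x)$ count those that begin with $x$, and let $\mu(x)=n\pi(x)$. For a level $\alpha_n\in(0,1]$, put

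$$\ell=\ell_n=\log(2/\alpha_n),\qquad \epsilon(m)=\sqrt{\ell/(2m)}.$$

Let $J(v,a)$ be the closed interval whose centre is the frequency $N(va)/N(v)$ and whose radius is $\epsilon(N(v))$. It is the whole line if $N(v)=0$. The *test* $(z,a)\in\mathcal A^*\times\bar{\mathcal A}$ *separates* $x$ and $y$ if $J(xz,a)\cap J(yz,a)=\emptyset$. This requires $N(xz),N(yz)>\ell/2$. Two prefixes are *compatible* if no test separates them.

The algorithm `rlips` builds its set of states $Q_n$, starting from the empty string $\lambda$. It examines in order the strings $xa$ with $x\in Q_n$, $a\in\mathcal A$ and $N(xa)>0$. If $xa$ is compatible with an existing state, the $a$-transition of $x$ is sent to such a state. Otherwise $xa$ becomes a new state and receives that transition. Hence the members of $Q_n$ are pairwise incompatible. The output is *correct* if its structure is isomorphic to that of $M$.

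**Growth exponents.** For a state $r$, let $s_r$ be the infimum of the $\sigma>0$ for which $\sum\pi_r(z)^\sigma$, taken over the loops $z$ at $r$, converges. Let $s(q,q')$ be the largest $s_r$ over the states $r$ on paths from $q$ to $q'$, and let $s=\max_r s_r$. By (1), $s<1$.

We call $M$ *generic* if it is strongly connected and the logarithms of the probabilities of the loops at its initial state generate a dense subgroup of $\mathbb R$. This holds for almost every choice of probabilities on a strongly connected structure other than a single cycle. It implies $s(q,q')=s>0$ for all $q,q'$.

A *uniform family* from $q$ to $q'$ is a set $Z$ of paths from $q$ to $q'$ with a common length and a common probability $\pi_Z$. The following lemma is a form of the known power law for Markov sources (Bochkarev & Lerner 2012; Edwards, Foxall & Perkins 2013).

**Lemma 1** *(a) At most $T^{s(q,q')+o(1)}$ paths from $q$ to $q'$ have probability at least $1/T$.*

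*(b) If $0<\sigma<s(q,q')$, there is $C>1$ such that, for every large $T$, some uniform family from $q$ to $q'$ satisfies $|Z|\ge T^\sigma$ and $1\le T\pi_Z\le C$. If $M$ is generic, any $C>1$ will do.*

*Proof.* A path splits into a bounded number of loops joined by single letters. So the sum of $\pi_q(z)^\sigma$ over the paths from $q$ to $q'$ converges for $\sigma>s(q,q')$, which gives (a).

For (b), choose a state $r$ on such a path and $\sigma<\sigma'<s_r$. Classify the loops at $r$ by how often they use each transition. There are polynomially many classes of each length. If all had $|Z|\pi_Z^{\sigma'}\le1$, then (1) would give $s_r\le\sigma'$. Thus some class $Z_0$ has $|Z_0|\pi_{Z_0}^{\sigma'}>1$. Take $Z=uZ_0^kv$, with fixed connecting paths $u,v$ and suitable $k$.

In the generic case, route $v$ through the initial state. The numbers $-\log\pi(z)$, for loops $z$ at that state, form a semigroup containing elements $g$ and $g+h$ with $0<h<\log C$. It therefore meets every sufficiently remote interval of length $\log C$. Inserting one of finitely many loops in $v$ then adjusts $\pi_Z$ as required. ■

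The expected size of the prefix tree is $\tau_n=\sum_x\big(1-(1-\pi(x))^n\big)$. It is at most $\sum_x(n\pi(x))^\sigma$ for $s<\sigma\le1$, so together with (b) we get $\tau_n=n^{s+o(1)}$.

**Poisson samples.** If the number of strings is Poisson with mean $n$, with $\ell=\ell_n$ unchanged, the subtrees at pairwise incomparable prefixes are independent. We say that an event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-3})$ in this model. Conditioning on exactly $n$ strings multiplies probabilities by $O(\sqrt n)$. By the Borel–Cantelli lemma, such an event then holds almost surely, for all large $n$, in the actual sample.

For fixed $\eta\in(0,1)$, call a prefix $v$ *visible* if $\mu(v)\ge n^{-\eta}$. There are at most $n^{(1+\eta)s+o(1)}\le n^2$ visible prefixes, all of length $O(\log n)$. If $\ell=O(\log n)$, the following hold w.h.p.

- **(P1)** Every visible $v$ has $|N(v)-\mu(v)|\le\sqrt{\mu(v)}\log n+\log^2n$. If $\mu(v)\ge n^\eta$, each $J(v,a)$ lies within $O(\log n/\sqrt{\mu(v)})$ of $p(q_v,a)$.
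- **(P2)** Inequivalent prefixes with $\mu(x),\mu(y)\ge n^\eta$ are incompatible.
- **(P3)** If also $\ell=\Omega(\log n)$, every invisible $v$ has $N(v)\le\ell/2$.

Here (P1) follows from Bernstein's inequality. For (P2), take a shortest $za$ with $\pi_{q_x}(za)\ne\pi_{q_y}(za)$ and apply (P1), with $\eta/2$, to $xz$ and $yz$. For (P3), there are polynomially many minimal invisible prefixes, and each fails with probability at most $n^{-\eta\ell/2}$.

## 4 The cost of a false alarm

Let $d(b,P)=b\log\frac bP+(1-b)\log\frac{1-b}{1-P}$ and $H(k|\mu)=k\log\frac k\mu-k+\mu$. They satisfy

$$H(f|\mu P)+H(k-f|\mu(1-P))=H(k|\mu)+k\,d(f/k,P).\tag{2}$$

Call a tuple $m,m'>0$, $b,b'\in[0,1]$ *admissible* if $|b-b'|>(2m)^{-1/2}+(2m')^{-1/2}$. This is the condition for separation with counts $m\ell,m'\ell$ and frequencies $b,b'$. For $\rho,P\in(0,1)$, define

$$\kappa(\rho,P)=\inf\Big\{(m+m')\,d\big(\tfrac m{m+m'},\rho\big)+m\,d(b,P)+m'd(b',P)\Big\},\tag{3}$$

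where the infimum is over admissible tuples. The expression in braces is the *cost* of the tuple. Note that $\kappa(\rho,P)=\kappa(1-\rho,P)$. We also put

$$\kappa(0,P)=\inf_{b\ne P}\frac{d(b,P)}{2(b-P)^2},$$

which corresponds to the refinement of Hoeffding's bound by Kearns and Saul (1998). The next lemma is proved in the Appendix.

**Lemma 2** *For all $\rho,P\in(0,1)$:*

*(a) $1\le\kappa(0,P)\le\kappa(\rho,P)\le\kappa(\frac12,P)$;*

*(b) $\kappa(\rho,P)\le\big(1+2\sqrt{\rho(1-\rho)}\big)/\big(4P(1-P)\big)$;*

*(c) $\kappa(\frac12,P)\ge2$, and hence $\kappa(\frac12,\frac12)=2$.*

We now show that false alarms do occur at the rate given by (3).

**Lemma 3** *Let $P=p(q',a)\in(0,1)$, $\rho_0\in[0,\frac12]$ and $\eta>0$. There are $t,\ell_0>0$ and a neighbourhood $U$ of $\rho_0$ with the following property. Let $x\ne y$ be equivalent, with $\pi(x)\le\pi(y)$ and $\rho(x,y)\in U$. Let $Z$ be a uniform family from $q_x$ to $q'$ with $\ell':=\mu(x)\pi_Z/t\ge\max(\ell,\ell_0)$. Then, in the Poisson sample, $x$ and $y$ are compatible with probability at most*

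$$\exp\Big(-\tfrac13(|Z|-1)\,e^{-(\kappa(\rho_0,P)+\eta)\ell'}\Big).$$

*Proof.* Raising $\ell$ only enlarges the intervals, so we may assume $\ell=\ell'$. Take $z\in Z$ with $xz,yz$ incomparable. The test $(z,a)$ depends on four independent Poisson counts: the numbers of strings through $xz$, and through $yz$, that do and do not continue with $a$. By Stirling's formula, a Poisson variable of mean $\mu$ equals $k$ with probability at least $e^{-H(k|\mu)}/(e\sqrt{k+1})$.

If $\rho_0>0$, choose an admissible tuple of cost below $\kappa(\rho_0,P)+\eta/2$, and set $t=\rho_0(m+m')$. Require the four counts to be the integer parts of $\ell mb$, $\ell m(1-b)$, $\ell m'b'$ and $\ell m'(1-b')$. For large $\ell$, the test then separates $x$ and $y$. When $\rho(x,y)=\rho_0$, identity (2) shows that the four values of $H$ add up to $\ell$ times the cost, plus $o(\ell)$. By continuity, the probability of separation is at least $e^{-(\kappa(\rho_0,P)+\eta)\ell}$ for $U$ small and $\ell_0$ large.

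If $\rho_0=0$, choose $m,b$ with $|b-P|>(2m)^{-1/2}$ and $m\,d(b,P)<\kappa(0,P)+\eta/2$. Set $t=m$ and prescribe only the first two counts. Then $J(xz,a)$ stays a fixed distance from $P$. For small $U$, the ratio $\mu(yz)/\ell$ is so large that $J(yz,a)$ lies within half that distance of $P$ with probability at least $1/2$, by Chebyshev's inequality. The same bound follows.

It remains to find $(|Z|-1)/3$ strings $z\in Z$ for which all the nodes $xz,yz$ are pairwise incomparable. If $x,y$ are incomparable, all of $Z$ will do. Otherwise one extends the other by some $u\ne\lambda$, and a conflict means that $uz$ begins with some $z'\in Z$. Each $z$ has at most one such $z'$, and $z'=z$ for at most one $z$, which we discard. The remaining conflict graph has out-degree at most one, so it is 3-colourable. Take its largest colour class. ■

**Lemma 4** *Let $q'$ be reachable from $q$, and let $P=p(q',a)\in(0,1)$, $\rho_0\in[0,\frac12]$ and $\gamma>0$. Suppose that either*

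*(i) $M$ is generic and $\limsup\ell_n/\log n<\gamma s/\kappa(\rho_0,P)$, or*

*(ii) $s(q,q')>0$ and $\ell_n=o(\log n)$.*

*Then $\rho_0$ has a neighbourhood $U$ such that, w.h.p., any two distinct prefixes reaching $q$ with $\mu(x),\mu(y)\ge n^\gamma$ and $\rho(x,y)\in U$ are incompatible.*

*Proof.* We can choose $c>\limsup\ell_n/\log n$, $\eta>0$, and $\sigma,C$ as in Lemma 1(b), so that $\gamma\sigma>Cc(\kappa(\rho_0,P)+\eta)$. In case (i) we take $C$ close to 1, and in case (ii) we take $c$ small. For a pair with $\mu(x)\le\mu(y)$, apply Lemma 1(b) with $T=\mu(x)/(tc\log n)$. Then $c\log n\le\ell'\le Cc\log n$ and $|Z|\ge n^{\gamma\sigma-o(1)}$. By Lemma 3, the pair is compatible with probability at most $\exp(-n^{\Omega(1)})$. There are only polynomially many pairs. ■

## 5 Convergence of the algorithm

The *critical exponent* of $L$ is

$$c^*(L)=\max\frac{s(q_x,q')}{\kappa\big(\rho(x,\bar x),\,p(q',a)\big)}.\tag{4}$$

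The maximum is over $x\in F(L)$, states $q'$ reachable from $q_x$, and symbols $a\in\bar{\mathcal A}$ with $0<p(q',a)<1$. It is zero if there is no such triple. By Lemma 2(a), $c^*(L)\le s<1$.

**Theorem 5** *(a) If $\ell_n=o(n)$ and $\liminf\ell_n/\log n>c^*(L)$, then with probability one the output is correct for all large $n$.*

*(b) If $\limsup\ell_n/\log n<c^*(L)$, then with probability one the output is incorrect for infinitely many $n$. If, in addition, $M$ is generic or $\ell_n=o(\log n)$, it is incorrect for all large $n$.*

*Proof.* (a) By the law of large numbers and $\ell_n=o(n)$, all short and frontier prefixes eventually occur, and the inequivalent pairs among them are eventually incompatible. So it is enough to show that each $x\in F(L)$ is eventually compatible with $y=\bar x$.

We treat all $n\in[R,2R]$ at once, where $R$ is a power of two. Fix $c>c^*(L)$ such that $\ell_n\ge c\log R$ in this range for large $R$.

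Given independent Bernoulli trials of parameter $P$ with running means $b_j$, let $X=\max_{j\le2R}j\,d(b_j,P)$. We bound $X$ by the usual peeling argument (as in Garivier & Cappé 2011). The maximal form of the Chernoff bound states that $\Pr(\exists j\ge j_0:d(b_j,P)\ge h)\le2e^{-j_0h}$. Cutting $[1,2R]$ into blocks of ratio $1+\eta$ gives $\Pr(X\ge h)\le O(\log R)\,e^{-h/(1+\eta)}$. Hence

$$\mathbb E\,e^{\theta X}=O(\log R)\quad\text{for every fixed }\theta\in(0,1).\tag{5}$$

As in (P3), outside an event of probability $O(1/R)$, only tests with $2R\pi(xz)\ge R^{-\eta}$ can separate $x$ and $y$. Consider such a test. Let $q'=q_{xz}$ and $P=p(q',a)$. If $P\in\{0,1\}$, it never separates them, so assume $0<P<1$.

Suppose that $xz$ and $yz$ are incomparable. The sample then provides three independent Bernoulli sequences. The first records, for each string through $xz$ or $yz$, which of the two it passes through. The second and third record whether $a$ follows $xz$ and $yz$, respectively. By (3), separation at any time $n\in[R,2R]$ forces the three variables $X$ to add up to at least $\kappa c\log R$, where $\kappa=\kappa(\rho(x,y),P)$. By (5), this has probability at most $R^{-\theta\kappa c+o(1)}$. For given $q'$ and $a$, there are at most $R^{(1+\eta)s(q_x,q')+o(1)}$ tests. Since $\kappa c>s(q_x,q')$, the total probability is $R^{-\Omega(1)}$ when $\eta$ is small and $\theta$ is close to 1.

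The nodes $xz,yz$ are comparable for at most one $z$ of each length, hence for $O(\log R)$ of our tests. Separation requires one of the two intervals to miss $P$. By Pinsker's inequality, $d(b,P)\ge2(b-P)^2$, the corresponding $X$ then exceeds $c\log R$. This again has total probability $R^{-\Omega(1)}$. These bounds are summable over the powers of two, and (a) follows.

(b) By induction on length, any string that the output can read reaches a state not later than the string itself, and each state reaches itself. Thus a correct output has the short prefixes as its states, and every $x\in F(L)$ is compatible with $\bar x$.

Take $x,q',a$ attaining (4), and let $\kappa$ be the denominator there. The last assertion follows from Lemma 4, with $\rho_0=\rho(x,\bar x)$ and $\gamma<1$ close to 1.

In general, choose $c>\limsup\ell_n/\log n$, $\sigma<s(q_x,q')$ and $\eta>0$ with $\sigma>(1+\eta)c(\kappa+\eta)$. For each large $T$, take $Z$ from Lemma 1(b). Then choose $n$ so that the number $\ell'$ of Lemma 3 lies between $c\log n$ and $(1+\eta)c\log n$. This is possible because $\ell'$ is proportional to $n$, and it gives $T=n^{1-o(1)}$. Along this infinite set of sample sizes, $x$ and $\bar x$ are compatible with probability at most $\exp(-n^{\Omega(1)})$. The Borel–Cantelli lemma completes the proof. ■

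**Theorem 6** *Let $|\mathcal A|\ge2$. The algorithm identifies the structure of every SDRL over $\mathcal A$ with probability one if and only if*

$$\log(1/\alpha_n)=o(n)\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\log(1/\alpha_n)}{\log n}\ge1.$$

*Proof.* Sufficiency follows from Theorem 5(a), since $c^*(L)<1$.

Suppose that $\ell_n\ge\beta n$ infinitely often, where $0<\beta<1$. Take the language with support $\{\lambda,a\}$ in which $a$ has probability $\beta/4$. For the large ones among those $n$, we have $N(a)\le\ell/2$, so $a$ is wrongly merged with $\lambda$.

For the second condition, let $L_h$ have the following generator, with initial state $q_0$.

| | $a$ | $b$ | $\#$ |
|---|---|---|---|
| $q_0$ | $\frac12$, to $q_0$ | $\frac12-h$, to $q_1$ | $h$ |
| $q_1$ | $1-h$, to $q_0$ | $h$, to $q_0$ | $0$ |

It is generic for all but countably many $h\in(0,\frac12)$. Its exponent solves $2^{-s}+(\frac12-h)^s\big((1-h)^s+h^s\big)=1$, so $s\to1$ as $h\to0$. The frontier string $bb$ is equivalent to $\lambda$, and $\rho(bb,\lambda)<h$. Lemma 2(b), with $P=\frac12$, gives

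$$c^*(L_h)\ge s/(1+2\sqrt h)\longrightarrow1.$$

If $\liminf\ell_n/\log n<c<1$, choose a generic $L_h$ with $c^*(L_h)>c$. By Theorem 5(b), the sequence $\min(\ell_n,c\log n)$ gives an incorrect output for all large $n$. This sequence agrees with $\ell_n$ infinitely often. ■

## 6 The size of the hypothesis

Assume that $L$ has more than one string, and put

$$\bar\kappa=\min\kappa(\tfrac12,p(q,a)),\qquad\kappa_0=\min\kappa(0,p(q,a)),$$

where both minima are over the probabilities strictly between 0 and 1. By Lemma 2, $\bar\kappa\ge2$, with equality if some probability is $\frac12$.

**Theorem 7** *If $\ell_n\sim c\log n$ with $c>0$, then with probability one*

$$|Q_n|\le n^{s-c\bar\kappa+o(1)}+(\log n)^{O(1)}.$$

*Proof.* We work in the Poisson sample. Fix a small $\eta>0$ and let $\theta=1-\eta$. By (P3), all states are visible, and only tests at visible nodes can separate them. Give two visible prefixes the same *type* if they have the same length, state and probability. There are $(\log n)^{O(1)}$ types, because a probability is determined by the number of uses of each transition. Within a type, the subtrees are independent and identically distributed.

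In this proof, a test for $y$ means a pair $(z,a)$ with $yz$ visible and $0<p(q_{yz},a)<1$. Other pairs cannot separate prefixes of the same type. For $P=p(q_v,a)\in(0,1)$, define

$$I(v,a)=H\big(N(va)\,|\,\mu(v)P\big)+H\big(N(v)-N(va)\,|\,\mu(v)(1-P)\big).$$

The two terms are independent, and each exceeds $h$ with probability at most $2e^{-h}$. So $\mathbb E\,e^{\theta I(v,a)}\le C_0$ for a constant $C_0$. If $(z,a)$ separates $y,y'$ of the same type, then (2) and (3) give

$$I(yz,a)+I(y'z,a)\ge\bar\kappa\ell.\tag{6}$$

Let

$$B(y)=\sum_{(z,a)}e^{\theta(I(yz,a)-\bar\kappa\ell)},$$

summed over the tests for $y$. Call $y$ *good* if $B(y)\le e^{-\eta\ell}$, and *bad* otherwise.

Each visible node contributes to $B(y)$ for $O(\log n)$ prefixes $y$. By Markov's inequality, the expected number of bad prefixes is at most $n^{s-c\bar\kappa+O(\eta)}$. Within each type their number is binomial, so w.h.p. it is, for every type, at most twice its mean plus $\log^2n$. Since $\eta$ is arbitrary, it remains to prove that w.h.p. every set of pairwise incompatible good prefixes of one type has bounded size.

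*Step 1: a single test.* Suppose that $(z,a)$ separates two good prefixes of the same type. Both terms of (6) are at most $(\bar\kappa-\eta)\ell$, so both are at least $\eta\ell$. At either node, the count $m>\ell/2$, its mean $\mu$ and the frequency $b$ satisfy

$$H(m|\mu)+m\,d(b,P)\le\bar\kappa\ell.$$

This has three consequences.

- From $H(m|\mu)\ge m\log(m/\mu)-m$, we get $\mu\ge c_1\ell$ for a constant $c_1>0$.
- From $H(m|\mu)\ge(\sqrt m-\sqrt\mu)^2$, we get $|\sqrt m-\sqrt\mu|\le\sqrt{\bar\kappa\ell}$. So the two radii are within a constant factor of each other.
- From Pinsker's inequality, $|b-P|\le\sqrt{\bar\kappa}\,\epsilon(m)$.

Only boundedly many such intervals can be pairwise disjoint. Hence there is a constant $k_0$ such that no single test separates pairwise more than $k_0$ good prefixes of one type.

Call $v$ *costly* if $\mu(v)\ge c_1\ell$ and $I(v,a)\ge\eta\ell$ for some $a$. We have also shown that both nodes involved in a separation of good prefixes are costly.

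*Step 2: there is a constant $r$ such that, w.h.p., no $r$ costly prefixes are pairwise comparable.* We have $H(k|\mu)\le(k-\mu)^2/\mu$. So at a costly $v$, one of the counts $N(va)$, $N(v)-N(va)$ differs from its mean by at least $c_2\sqrt{\mu(v)\ell}$, for some $a$ and a constant $c_2>0$. On the other hand, by Bernstein's inequality, w.h.p. every $v'$ with $\mu(v')\ge c_1\ell$ has $|N(v')-\mu(v')|\le C_1\sqrt{\mu(v')\ell}$.

Let $v'$ be a costly extension of $v$ by at least $D_1$ letters. If the constant $D_1$ is large, then (1) makes $\mu(v')/\mu(v)$ so small that half of the deviation at $v$ survives when the strings through $v'$ are removed from the count and from its mean. The surviving deviation is an event that depends only on the strings through $v$ and not through $v'$. By Bernstein's inequality, it has probability at most $n^{-c_3}$ for a constant $c_3>0$.

Along a chain of $i$ prefixes spaced at least $D_1$ apart, these $i-1$ events are independent. There are at most $n^2\,O(\log n)^i$ such chains of visible prefixes. The claim follows with $i$ large and $r=iD_1$.

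*Step 3: a union bound.* Fix the subtree of a good $y$, and let $y'\ne y$ have the same type. By (6) and Markov's inequality,

$$\sum_{(z,a)}\Pr\big((z,a)\text{ separates }y,y'\big)\le C_0B(y)\le C_0e^{-\eta\ell}.\tag{7}$$

Let $k$ be a large constant and $j=\lceil k/(r|\bar{\mathcal A}|)\rceil$. Consider disjoint sets $Y,Y'$ of $k$ prefixes each, all of one type. Call $(Y,Y')$ a *pattern* if the members of $Y$ are good and each $y'\in Y'$ is separated from $j$ distinct members of $Y$ by tests whose strings $z$ are pairwise incomparable.

Given the subtrees of $Y$, tests at incomparable nodes are independent. By (7), a given pair is a pattern with probability at most $(kC_0e^{-\eta\ell})^{jk}$. There are at most $n^{4k}$ pairs. If $k$ is so large that $c\eta j\ge8$, then w.h.p. there is no pattern.

*Step 4: a large set contains a pattern.* We use the canonical Ramsey theorem of Erdős and Rado (1950). It states that every edge colouring of a sufficiently large ordered complete graph, with any number of colours, has $2k$ vertices on which one of the following holds:

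- all edges have the same colour;
- all edges have different colours;
- two edges have the same colour exactly when they have the same lower end;
- two edges have the same colour exactly when they have the same upper end.

Take a sufficiently large set of pairwise incompatible good prefixes of one type, and colour each pair with a test that separates it. If $2k>k_0$, Step 1 excludes the first case. In the other cases, the lower and upper halves of the $2k$ vertices can be named $Y$ and $Y'$, in some order, so that each $y'\in Y'$ is joined to $Y$ by $k$ different tests.

These tests involve at least $k/|\bar{\mathcal A}|$ different nodes $y'z$, all costly. By Step 2, these nodes split into fewer than $r$ antichains, so $j$ of them are pairwise incomparable. Thus $(Y,Y')$ is a pattern, contrary to Step 3. ■

For generic targets the exponent in Theorem 7 is exact.

**Theorem 8** *If $M$ is generic and $\ell_n\sim c\log n$ with $c>0$, then with probability one*

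$$\lim_{n\to\infty}\frac{\log|Q_n|}{\log n}=\max(0,\,s-c\bar\kappa).$$

*Proof.* Put $\gamma_0=c\kappa_0/s$ and $\gamma_1=c\bar\kappa/s$, so that $\gamma_0\le\gamma_1$. By Theorem 7, we only need the lower bound when $\gamma_1<1$. Fix $\delta>0$ with $\gamma_1+5\delta<1$ and $5\delta<c/4$, and use $\eta=\delta/(2D^2)$ in (P1)–(P3). Call $\omega(x)=\log\mu(x)/\log n$ the *weight* of $x$.

We show that w.h.p. every prefix of weight at least $\gamma_1+5\delta$ is a state. By Lemma 1(b), there are at least $n^{s(1-\gamma_1-5\delta)-o(1)}$ such prefixes, so the theorem follows on letting $\delta\to0$.

Two facts hold w.h.p.

- **(E1)** Distinct prefixes of weights at least $\gamma_1+\delta$ are incompatible.
- **(E2)** If $\omega(y)\ge\gamma_0+\delta$ and $\omega(x)\ge\omega(y)+\delta$, then $x$ and $y$ are incompatible.

For inequivalent prefixes, both follow from (P2). For equivalent ones, (E1) follows from Lemma 4 with the $P$ that attains $\bar\kappa$, using Lemma 2(a) and a finite cover of $[0,\frac12]$ by neighbourhoods $U$. Likewise, (E2) follows with the $P$ that attains $\kappa_0$ and $\rho_0=0$.

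We must still prevent a state of small weight from absorbing a prefix of large weight. We will show that such a state would itself have been merged with an earlier one.

*Step 1: early states of intermediate weight.* Let $v$ be a shortest prefix with $\omega(v)<\gamma_1+\delta$. By (P1) and (E1), all prefixes shorter than $v$ are states. Let $u$ be the shortest initial segment of $v$ with $\omega(u)\le\gamma_1+4\delta$. By (1), $\omega(u)=\gamma_1+4\delta-o(1)$ and $|v|-|u|=\Omega(\log n)$.

For each state $q$ of $M$, Lemma 1(b) gives a uniform family $Z$ from $q_u$ to $q$ with $|Z|>\log^2n$ and $\pi_Z\ge(\log n)^{-O(1)}$. Its strings have length $O(\log\log n)$. Put $W_q=uZ$, a set which does not depend on the sample. Its members have weight $\gamma_1+4\delta-o(1)$ and at most $\gamma_1+4\delta$. They are shorter than $v$, so they are states and they precede every prefix of weight below $\gamma_1+\delta$.

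*Step 2: delicate tests.* Let $y$ be visible with $\omega(y)<\gamma_0+\delta$, and let $q$ be a state of $M$. We define the *delicate* strings for $(y,q)$ in two cases.

- If $q_y=q$, they are the $z$ such that $yz$ is visible, $N(yz)>0$, and some frequency at $yz$ differs from its probability by more than $(1-\delta)\epsilon(N(yz))$.
- If $q_y\ne q$ and $\omega(y)<\eta$, they are all the $z$ such that $yz$ is visible.

W.h.p., every such pair has at most $n^{5\delta}$ delicate strings. In the second case this follows from Lemma 1(a). In the first, at most $n^{(\gamma_0+2\delta)s+o(1)}$ nodes $yz$ are visible. Reveal their outgoing counts from the top down. By the Chernoff bound, each is delicate with conditional probability at most $2|\bar{\mathcal A}|e^{-\kappa_0(1-\delta)^2\ell}$. Since $c\kappa_0=\gamma_0s<1$, the number of delicate strings is dominated by a binomial variable of mean at most $n^{4\delta+o(1)}$, and the claim follows.

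Call $w\in W_q$ *accurate* for $y$ if, for every delicate $z$ with $N(wz)>0$, all frequencies at $wz$ are within $\epsilon(N(wz))/2$ of their probabilities. At most one $w\in W_q$ is comparable with $y$. Fix a subtree of $y$ with at most $n^{5\delta}$ delicate strings. The other members of $W_q$ then fail to be accurate independently, each with probability at most $2|\bar{\mathcal A}|n^{5\delta}e^{-\ell/4}\le\frac12$ by Hoeffding's bound. So w.h.p. every pair $(y,q)$ as above has an accurate $w$.

*Step 3: no prefix of large weight is merged.* Suppose that $x$ is the first prefix of weight at least $\gamma_1+5\delta$ that is not a state. It occurs in the sample and its parent is a state, so it is compatible with some $y\in Q_n$. By (P3), $y$ is visible. By (E1) and then (E2), $\omega(y)<\gamma_0+\delta$. Let $q=q_x$. By (P2), one of the two cases of Step 2 applies, so there is $w\in W_q$ accurate for $y$.

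We claim that $w$ and $y$ are compatible. This is a contradiction, since they are distinct states.

Consider a test $(z,a)$. We may assume that $N(yz),N(wz)>\ell/2$, so $yz$ is visible and $\pi_q(z)>0$. If $q_y=q$, then

$$\mu(wz)\ge n^{3\delta-o(1)}\mu(yz).\tag{8}$$

If $q_y\ne q$, then $\pi_{q_y}(z)\ge n^{-2\eta}$, and (1) gives $\pi_q(z)\ge n^{-2D^2\eta-o(1)}=n^{-\delta-o(1)}$. In both cases $\mu(wz)\ge n^\delta$ and $\mu(xz)\ge n^\delta\mu(wz)$. Let $P=p(q_{wz},a)$.

If $z$ is delicate, $J(wz,a)$ contains all points within $\epsilon(N(wz))/2$ of $P$. By (P1), it therefore contains $J(xz,a)$, which meets $J(yz,a)$.

If $z$ is not delicate, then $q_y=q$, and $J(yz,a)$ contains all points within $\delta\epsilon(N(yz))$ of $P$. By (P1) and (8), $N(yz)\le n^{\eta+o(1)}\mu(yz)\le n^{-\delta}\mu(wz)$. By (P1) again, $J(yz,a)$ contains $J(wz,a)$.

In neither case does the test separate $w$ and $y$. ■

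The last result covers constant levels. Let $p_{\min}$ be the smallest positive $p(q,a)$ with $a\in\mathcal A$.

**Theorem 9** *Let $M$ be strongly connected with $s>0$, let $\ell_n=o(\log n)$, and let $0<\gamma<1$. With probability one, for all large $n$, every prefix of length at most $(1-\gamma)\log n/\log(1/p_{\min})$ is a state. In particular, $|Q_n|\ge n^\beta$ for some $\beta>0$ that depends only on $L$.*

*Proof.* These prefixes have $\mu(x)\ge n^\gamma$, so they occur in the sample. They are pairwise incompatible by (P2), Lemma 4(ii) and a finite cover of $[0,\frac12]$. Hence none is merged. By (1) and Lemma 1(b), their number is at least a positive power of $n$. ■

## 7 Results and discussion

For a generic target and $\alpha_n=n^{-c}$, the behaviour for large $n$ is, with probability one, as follows.

| Range | Output of `rlips` |
|---|---|
| $0<c<s/\bar\kappa$ | incorrect, with $\tau_n\,\alpha_n^{\bar\kappa}\,n^{o(1)}$ states |
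| $s/\bar\kappa<c<c^*(L)$ | incorrect, with at most $(\log n)^{O(1)}$ states |
| $c>c^*(L)$ | correct |

Lemma 2 gives $s/\bar\kappa\le c^*(L)<1$ and $s/\bar\kappa<\frac12$. For every SDRL, generic or not, $\alpha_n=n^{-1/2}$ keeps the hypothesis polylogarithmic and $\alpha_n=1/n$ makes it correct. Neither exponent can be lowered: for the languages $L_h$ we have $\bar\kappa=2$, and the two thresholds tend to $\frac12$ and $1$ as $h\to0$. This also shows that the middle range can be wide.

The main benchmark of Carrasco and Oncina is the grammar of Reber (1967). Take it with its usual labels and probability $\frac12$ at each branching. The state reached by $BP$ has first-return loops $T$ and $VPX$, so its exponent solves $2^{-s}+8^{-s}=1$ and is about $0.551$. The frontier string $BTXX$ is equivalent to $BP$, with $\rho=\frac15$. Lemma 2(b) gives $c^*>0.55/1.8>0.3$. By Theorem 5(b), every constant level eventually gives the wrong structure for this grammar, and keeps doing so. This does not conflict with the successful experiments at moderate sample sizes, since our statements are asymptotic.

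Some cases remain open. We have not decided the boundary $c=c^*(L)$ for an individual language. The exact growth exponent is proved only for generic targets and $c>0$, while for constant levels we have the lower bound of Theorem 9. Variants that pool counts after each merge, as ALERGIA does, agree with `rlips` until their first merge if they use the same order and test. They therefore make no merge within the depth given in Theorem 9, but we have not determined their thresholds.

## 8 Conclusions

The significance level of `rlips` has a critical rate of decay, given for each language by (4). All languages are identified exactly when $\alpha_n\le n^{-1+o(1)}$ and the decay is subexponential. For generic targets and polynomially decreasing levels, merging reduces the prefix tree by the factor $\alpha_n^{\bar\kappa}$, up to subpolynomial terms, until the hypothesis becomes polylogarithmic. A small hypothesis can thus appear well before a correct one.

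## Appendix

We prove Lemma 2. Pinsker's inequality gives $\kappa(0,P)\ge1$. In an admissible tuple, either $|b-P|>(2m)^{-1/2}$ or $|b'-P|>(2m')^{-1/2}$. Hence $\kappa(0,P)\le\kappa(\rho,P)$.

Write $u=m/(m+m')$, $v=1-u$ and $\Delta=b-b'$. By Pinsker's inequality and $|\Delta|\le1$, the cost at $\rho=\frac12$ is at least

$$(m+m')\Big(\frac{1-4uv}2+2uv\Delta^2\Big)\ge\frac{(m+m')\Delta^2}2\ge\frac{(u^{-1/2}+v^{-1/2})^2}4\ge2.$$

This proves the inequality in (c).

By symmetry, assume now that $P\le\frac12$ and $\rho\le\frac12$. For $0<u\le\frac12$, let $k(u)$ be the infimum of $m\,d(b,P)+m'd(b',P)$ over admissible tuples with $m/(m+m')=u$. Clearly $\kappa(u,P)\le k(u)$. Put $\theta=\sqrt v/(\sqrt u+\sqrt v)\in[\frac12,1)$ and $\bar\theta=1-\theta$. Optimizing over $m+m'$ gives

$$k(u)=\inf_{\Delta\ne0}\frac{\Phi(\Delta)}{2\Delta^2},\qquad\Phi(\Delta)=\min_{b-b'=\Delta}\Big(\frac{d(b,P)}{\theta^2}+\frac{d(b',P)}{\bar\theta^2}\Big).$$

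Let $\Lambda(t)=\log(1-P+Pe^t)-Pt$. The Legendre transform of $\Phi$ is $\Lambda(\theta^2t)/\theta^2+\Lambda(-\bar\theta^2t)/\bar\theta^2$. The inequality $\Phi(\Delta)\ge2k\Delta^2$ holds for all $\Delta$ if and only if this transform is at most $t^2/(8k)$ for all $t$. Therefore

$$\frac1{k(u)}=\sup_tG(\theta,t),\qquad G(\theta,t)=\theta^2g(\theta^2t)+\bar\theta^2g(-\bar\theta^2t),$$

where

$$g(t)=\frac{8\Lambda(t)}{t^2}=8\int_0^1(1-r)\Lambda''(rt)\,dr.$$

We have $g(0)=4P(1-P)$ and $\theta^2+\bar\theta^2=1/(1+2\sqrt{uv})$. Taking $t=0$ proves (b), and with it the equality in (c).

Next we show that $k$ is nondecreasing on $(0,\frac12]$, that is, that $\sup_tG(\theta,t)$ is nondecreasing in $\theta$. The function $\Lambda''(t)$ is the variance of a Bernoulli variable of mean $Pe^t/(1-P+Pe^t)$. Since $P\le\frac12$, it is nondecreasing on $(-\infty,0]$, and so is $g$.

Let $\frac12\le\theta\le\theta_1<1$ and fix $t$. One of the arguments $\theta^2t$, $-\bar\theta^2t$ is a number $S\ge0$. The other is at most $-S'$, where $S'=S\bar\theta_1^2/\theta_1^2$. If $g(S)\le g(0)$, then $G(\theta,t)\le G(\theta,0)\le G(\theta_1,0)$. Otherwise $g(S)>g(-S')>0$, and

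$$G(\theta,t)\le\theta^2g(S)+\bar\theta^2g(-S')\le\theta_1^2g(S)+\bar\theta_1^2g(-S')=G(\theta_1,S/\theta_1^2).$$

This proves the monotonicity.

Finally, take any admissible tuple, and let $K$ be its cost at $\frac12$. Exchanging its two halves if necessary, assume $u\le\frac12$. If $u\le\rho$, then $d(u,\rho)\le d(u,\frac12)$, so $\kappa(\rho,P)\le K$. If $\rho<u$, then $\kappa(\rho,P)\le k(\rho)\le k(u)\le K$. Hence $\kappa(\rho,P)\le\kappa(\frac12,P)$, which completes (a). ■
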